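\documentclass[11pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}

\newcommand{\T}{\mathcal{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\RH}{\mathcal{RH}}
\newcommand{\NC}{\mathcal{N_C}}
\newcommand{\SAT}{\mathrm{SAT}}
\newcommand{\NCSAT}{\textup{NC-SAT}}
\newcommand{\UR}{\mathit{UR}^{+}_{\mathit{NC}}}
\newcommand{\bin}{\mathrm{bin}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\half}{\tfrac12}

\begin{document}

\title{A Dichotomy for Non-Clausal Pattern Classes\\ in Many-Valued Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
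\maketitle

\begin{abstract}
Imaz proved that satisfiability is polynomial for $\RH$, the class of regular non-clausal (NC) formulas whose clausal form is Horn. We replace the Horn restriction by an arbitrary set $\Gamma$ of clause patterns, over an arbitrary set of truth values, and classify the resulting NC classes.

Firstly, we define a class $\Q$ that strictly contains $\RH$, both syntactically and semantically.

Secondly, we attach a Boolean formula to $\Gamma$, and call $\Gamma$ \emph{tame} if an autarky reduces that formula to a q-Horn one. If $\Gamma$ is not tame, satisfiability is NP-hard already for clausal formulas over finitely many of its patterns. If $\Gamma$ is tame, NC unit resolution with a single case split decides satisfiability in polynomial time, given a consistency test for sets of literals. A tame $\Gamma$ that is closed under sub-patterns defines a subclass of $\Q$.

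Thirdly, satisfiability for $\Q$ and for every tame class, as well as membership in $\Q$, takes time $O(n)$ for a fixed finite set of unary signs, and $O(n\log n)$ in regular logic with unit-cost comparisons. Over an infinite chain, comparison algorithms need $\Omega(n\log n)$ steps to decide satisfiability even for $\RH$.

\medskip
\noindent{\bf Field:} \emph{Complexity of Many-Valued Automated Reasoning.}
\end{abstract}

\section{Introduction}

A non-clausal (NC) formula is built from literals by nesting $\wedge$ and $\vee$ freely. Distributivity turns it into an equivalent conjunction of clauses, its \emph{clausal form}, which may be exponentially larger. So a fast algorithm for a clausal class does not automatically give one for the NC formulas whose clausal form lies in that class.

Imaz \cite{Imaz} obtained such an algorithm for Horn clauses in regular many-valued logic. His main theorem says that a non-clausal unit-resolution calculus is complete for the corresponding class $\RH$ and decides its satisfiability in polynomial time. He left for future work a running time close to $O(n\log n)$, and extensions to other many-valued logics such as lattice-valued ones.

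Whether a clause is Horn depends only on its \emph{pattern}, that is, on the multiset of the signs of its literals. This leads to a general question: \emph{which sets $\Gamma$ of patterns define a polynomial NC class?} The classifications known to us concern clausal formulas, and they assume either a finite set of truth values or a special shape of $\Gamma$ \cite{CHKS,CCHS,BJR,Bulatov,Zhuk,JLVW}. We answer the question without these assumptions, relative to the problem of testing a conjunction of literals for consistency. That problem is easy in regular logic and in finite-valued signed logic.

Our first contribution is a class $\Q\supsetneq\RH$. It is defined by giving the literals weights $0$, $\half$ and $1$, as for the Boolean q-Horn formulas of Boros, Crama and Hammer \cite{BCH}. The weights are constrained both by the formula and by the minimal inconsistent sets of its literals.

Our second and main contribution is a dichotomy, Theorem~\ref{th:main}. We give an explicit condition on $\Gamma$, called tameness. If it fails, a finite subset of $\Gamma$ is NP-hard already in clausal form. If it holds, one fixed calculus is complete for the NC class of $\Gamma$: unit resolution with a single case split. The calculus needs no knowledge of $\Gamma$. Consequently, unless $\mathrm P=\mathrm{NP}$, it decides \emph{every} polynomial class defined by patterns, and $\Q$ contains every such class whose set of patterns is closed under sub-patterns.

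Our third contribution concerns running time. The class $\Q$ and all tame classes are solved in time $O(n)$ in any fixed finite-valued signed logic, and in time $O(n\log n)$ in regular logic with unit-cost comparisons. Membership in $\Q$ is decided within the same bounds. With a matching lower bound for comparison algorithms over infinite chains, this settles the running-time question for $\RH$.

The following regular formula over $[0,1]$, in the prefix notation of \cite{Imaz}, serves as a running example:
\begin{align*}
\varphi^*=\{\wedge\ \ U^{\ge.9}\ \ V_{\le.1}\ \
&(\vee\ \ U_{\le.8}\ \ \{\wedge\ X^{\ge.6}\ Y^{\ge.6}\}\ \ \{\wedge\ X_{\le.4}\ Y_{\le.4}\})\\
&(\vee\ \ V^{\ge.2}\ \ \{\wedge\ X^{\ge.6}\ Y_{\le.4}\}\ \ \{\wedge\ X_{\le.4}\ Y^{\ge.6}\})\ \}.
\end{align*}
We shall see that:
\begin{enumerate}
\item $\varphi^*$ belongs to $\Q$ but not to $\RH$.
\item Unit resolution alone stops without refuting $\varphi^*$.
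\item One case split completes the refutation.
\end{enumerate}

Sections~\ref{sec:clausal} and~\ref{sec:nc} fix the clausal and non-clausal notions. Section~\ref{sec:Q} introduces $\Q$, and Section~\ref{sec:relating} states the dichotomy. Section~\ref{sec:ur} gives the calculus and the algorithms, and Section~\ref{sec:disj} an application to disjunctive constraints. Sections~\ref{sec:related} to~\ref{sec:concl} contain related work, open questions and the conclusion. The hardness proof is in the Appendix.

\section{Many-Valued Clausal}\label{sec:clausal}

Throughout, $\T$ is a nonempty set of truth values, finite or infinite. An \emph{interpretation} $\I$ maps the propositions $X,Y,\dots$ into $\T$.

\begin{definition}
A \emph{sign} is a symbol denoting a relation $S\subseteq\T^r$, where $r\ge1$. A \emph{literal} is an expression $S(X_1,\dots,X_r)$, in which propositions may repeat. It is satisfied by $\I$ if $(\I(X_1),\dots,\I(X_r))\in S$.
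\end{definition}

\emph{Signed logic} is the case of unary signs. In \emph{regular logic}, $\T$ is a chain, and the literals are the positive ones $X^{\ge\alpha}$ and the negative ones $X_{\le\beta}$, with thresholds $\alpha,\beta\in\T$. We read both inequalities as non-strict, as the inference rules of \cite{Imaz} do. Signs of higher arity also cover atoms such as ``the \L ukasiewicz formula $\psi(X_1,\dots,X_r)$ has value at least $.7$''.

\begin{definition}
A finite set of literals is \emph{consistent} if some interpretation satisfies all its members. A \emph{conflict} is an inconsistent finite set whose proper subsets are all consistent.
\end{definition}

\begin{example}\label{ex:conflicts}
With unary signs, a conflict involves a single proposition. In regular logic, the conflicts are exactly the pairs $\{X_{\le\beta},X^{\ge\alpha}\}$ with $\beta<\alpha$. Order the regular signs by threshold, placing $\ge\!\alpha$ just before $\le\!\alpha$, and call this the \emph{sign order}. Two literals on $X$ then form a conflict iff the earlier one is negative and the later one is positive.
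\end{example}

\begin{definition}
A \emph{clause} $[\ell_1,\dots,\ell_k]$ is a nonempty finite multiset of literals, read disjunctively. Its \emph{pattern} is the multiset of the signs of the $\ell_i$. A \emph{language} $\Gamma$ is any set of patterns. It is \emph{hereditary} if it contains all nonempty sub-multisets of its members. $\SAT(\Gamma)$ is the satisfiability problem for finite sets of clauses with patterns in $\Gamma$.
\end{definition}

We also need some Boolean notions. A \emph{CNF} is a possibly infinite set of nonempty finite multisets of Boolean literals. The complement of a Boolean literal $u$ is $\bar u$. The occurrences in a multiset are called its \emph{positions}.

\begin{definition}
A \emph{weighting} gives each Boolean literal a weight $w(u)\in\{0,\half,1\}$, with $w(\bar u)=1-w(u)$. It is \emph{valid} for a CNF $F$ if in each clause of $F$ the weights of the positions add up to at most $1$. The CNF is \emph{q-Horn} if it has a valid weighting \cite{BCH,BHS}.
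\end{definition}

\begin{definition}
A partial assignment $\rho$ \emph{touches} a clause if it assigns one of its variables. It is an \emph{autarky} of $F$ if it satisfies every clause of $F$ that it touches \cite{MS}. The empty assignment is allowed. We write $F_\rho$ for the set of untouched clauses.
\end{definition}

\noindent{\bf Clausal Complexity.} We use three published facts about finite CNFs.
\begin{itemize}
\item Unit propagation runs in linear time \cite{DG}.
\item 2-SAT is solvable in linear time. A 2-CNF is unsatisfiable iff some literal and its complement reach each other in the graph that has arcs $\bar u\to v$ and $\bar v\to u$ for each clause $[u,v]$ \cite{APT}.
\item For CNFs in which no clause repeats a variable, being q-Horn is decidable in linear time \cite{BHS}.
\end{itemize}

\section{Many-Valued Non-Clausal}\label{sec:nc}

\begin{definition}
An \emph{NC formula} $\varphi$ is a finite directed acyclic graph whose nodes are all reachable from a root. Leaves are labelled by literals. Every other node is labelled $\wedge$ or $\vee$ and has a nonempty list of children. We identify a node with the sub-formula rooted at it. $L(\varphi)$ is the set of literals of $\varphi$. The size $n$ counts nodes, arcs and arguments of literals.
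\end{definition}

As in \cite{Imaz}, we assume that the constants true and false have been simplified away.

\begin{definition}
The \emph{clausal form} of an NC formula is the set of clauses given by
\begin{gather*}
cl(\ell)=\{[\ell]\},\qquad
cl(\{\wedge\ \varphi_1\dots\varphi_k\})=cl(\varphi_1)\cup\dots\cup cl(\varphi_k),\\
cl((\vee\ \varphi_1\dots\varphi_k))=\{C_1+\dots+C_k : C_i\in cl(\varphi_i)\},
\end{gather*}
where $+$ is the sum of multisets. The \emph{pattern class} $\NC(\Gamma)$ consists of the formulas $\varphi$ such that every clause of $cl(\varphi)$ has its pattern in $\Gamma$. $\NCSAT(\Gamma)$ is the satisfiability problem for this class.
\end{definition}

Algorithms for $\SAT(\Gamma)$ and $\NCSAT(\Gamma)$ may assume that the input belongs to the class. Note that every literal of $\varphi$ occurs in some clause of $cl(\varphi)$.

\begin{example}
A regular formula is in $\RH$ if each of its disjunctions has at most one disjunct containing positive literals. Imaz \cite{Imaz} shows that this holds iff its clausal form is Horn. Thus $\RH$ is the pattern class of the regular patterns with at most one positive sign.
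\end{example}

For $M\subseteq L(\varphi)$, let $\varphi[M]\in\{0,1\}$ be the value of $\varphi$ when the literals in $M$ are set to $1$ and all others to $0$. This value is monotone in $M$. By induction on $\varphi$,
\begin{equation}\label{eq:hit}
\varphi[M]=1\quad\text{iff}\quad M\text{ meets every clause of }cl(\varphi).
\end{equation}

\begin{definition}
A \emph{witness} of $\varphi$ is a consistent $M\subseteq L(\varphi)$ with $\varphi[M]=1$. The \emph{expansion} $E(\varphi)$ is the CNF with Boolean variables $L(\varphi)$ that consists of $cl(\varphi)$ and of a \emph{conflict clause} $[\bar\ell_1,\dots,\bar\ell_k]$ for each conflict $\{\ell_1,\dots,\ell_k\}\subseteq L(\varphi)$.
\end{definition}

\begin{lemma}\label{lem:witness}
$\varphi$ is satisfiable iff it has a witness, iff $E(\varphi)$ is satisfiable.
\end{lemma}

\begin{proof}
The literals of $\varphi$ that hold in a model form a witness. Conversely, an interpretation satisfying a witness is a model, by monotonicity. By \eqref{eq:hit}, the witnesses are exactly the sets of true variables of the models of $E(\varphi)$.
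\end{proof}

\noindent{\bf Non-Clausal Complexity.} We use a random-access machine, with propositions numbered by integers up to $n$. For general signs we count the calls to a \emph{consistency test} for sets of literals. In the following settings that test is plainly polynomial.
\begin{description}
\item[(Fin)] The signs come from a fixed finite set of unary signs. This covers every fixed finite-valued signed logic.
\item[(Reg)] The signs are regular, and two thresholds are compared at unit cost.
\item[(Exp)] $\T$ is finite and part of the input, and the signs are explicitly listed subsets of $\T$.
\end{description}

\section{Defining the Class $\Q$}\label{sec:Q}

We first define the class through the clausal form, and then give an inductive version of the definition.

\begin{definition}\label{def:Q}
An NC formula $\varphi$ belongs to $\Q$ if $E(\varphi)$ is q-Horn. Equivalently, there is a map $w:L(\varphi)\to\{0,\half,1\}$ such that
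\begin{description}
\item[(Q1)] $w(\ell_1)+\dots+w(\ell_k)\le1$ for every clause $[\ell_1,\dots,\ell_k]\in cl(\varphi)$;
\item[(Q2)] $\sum_{\ell\in K}(1-w(\ell))\le1$ for every conflict $K\subseteq L(\varphi)$.
\end{description}
\end{definition}

\begin{lemma}\label{lem:W}
Extend $w$ to the nodes of $\varphi$ by
\[
W(\ell)=w(\ell),\quad
W(\{\wedge\ \varphi_1\dots\varphi_k\})=\max_i W(\varphi_i),\quad
W((\vee\ \varphi_1\dots\varphi_k))=\sum_i W(\varphi_i).
\]
Then \textup{(Q1)} holds iff $W(\varphi)\le1$.
\end{lemma}

\begin{proof}
By induction, $W(g)$ is the largest weight of a clause of $cl(g)$.
\end{proof}

\begin{example}
In $\varphi^*$, give weight $1$ to $U^{\ge.9}$ and $V_{\le.1}$, weight $0$ to $U_{\le.8}$ and $V^{\ge.2}$, and weight $\half$ to the other literals. Both disjunctions get $W=0+\half+\half=1$, and the four conflicts satisfy (Q2). So $\varphi^*\in\Q$. All three disjuncts of the second disjunction contain positive literals, so $\varphi^*\notin\RH$.
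\end{example}

\begin{proposition}\label{prop:RH}
$\RH\subseteq\Q$. Over any chain with at least two elements, some regular formula in $\Q$ is equivalent to no formula in $\RH$.
\end{proposition}

\begin{proof}
Give weight $1$ to positive literals and $0$ to negative ones. A Horn clause satisfies (Q1), and (Q2) holds by Example~\ref{ex:conflicts}.

If $\alpha$ is not the least element of $\T$, then $(\vee\ X^{\ge\alpha}\ Y^{\ge\alpha})$ is in $\Q$, with both weights $\half$. Its models are not closed under pointwise minimum, whereas those of a regular Horn formula are.
\end{proof}

\begin{example}\label{ex:lattice}
Let $\T$ be a lattice with a least element. Call $X^{\ge\alpha}$ positive, and allow any downward closed unary signs as negative ones. In a conflict, the join of the positive thresholds violates some negative literal. That literal is already inconsistent with the positive ones, so it is the only negative literal of the conflict. The weights of Proposition~\ref{prop:RH} therefore place the lattice-valued Horn NC formulas in $\Q$ as well.
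\end{example}

\section{Relating $\Q$ to the Pattern Classes}\label{sec:relating}

We now apply the idea of the expansion to a whole language, forgetting the propositions and keeping only the signs.

\begin{definition}
Let $\Sigma$ be the set of signs occurring in $\Gamma$. The \emph{template} $B(\Gamma)$ is the CNF with Boolean variables $\Sigma$ that consists of
\begin{itemize}
\item a \emph{pattern clause} $[S_1,\dots,S_k]$ for each pattern $[S_1,\dots,S_k]\in\Gamma$;
\item a \emph{conflict clause} $[\bar S_1,\dots,\bar S_k]$ for each conflict of $k$ literals whose signs, listed with multiplicity, are $S_1,\dots,S_k\in\Sigma$.
\end{itemize}
The language $\Gamma$ is \emph{tame} if $B(\Gamma)$ has an autarky $\rho$ such that $B(\Gamma)_\rho$ is q-Horn.
\end{definition}

\begin{example}
Over $\T=\{0,1\}$, let $P=\{1\}$, $N=\{0\}$ and $\Gamma=\{[P,P,N],[P,N,N]\}$. The only conflict clause is $[\bar P,\bar N]$. The template is not q-Horn, since the pattern clauses give $w(P)+w(N)\le\frac23$ and the conflict clause gives $w(P)+w(N)\ge1$. Still $\Gamma$ is tame, because $P\mapsto1$, $N\mapsto0$ satisfies every clause. After adding the patterns $[P]$ and $[N]$, only the empty autarky is left, and the language is not tame.
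\end{example}

The calculus $\UR$ in the next theorem is defined in Section~\ref{sec:ur}.

\begin{theorem}[Dichotomy]\label{th:main}
Let $\Gamma$ be any language over any nonempty set $\T$.
\begin{enumerate}
\item If $\Gamma$ is tame, then $\UR$ refutes exactly the unsatisfiable formulas of $\NC(\Gamma)$. It decides $\NCSAT(\Gamma)$ with $O(n^3)$ consistency tests and polynomial additional time. Moreover, $\NCSAT(\Gamma)$ is decidable in time $O(n)$ in setting \textup{(Fin)}, and $O(n\log n)$ in setting \textup{(Reg)}.
\item If $\Gamma$ is not tame, then $\SAT(\Gamma_0)$ is NP-hard for some finite $\Gamma_0\subseteq\Gamma$. If the signs are unary, $\SAT(\Gamma_0)$ is NP-complete.
\item A hereditary $\Gamma$ is tame iff $B(\Gamma)$ is q-Horn, and in that case $\NC(\Gamma)\subseteq\Q$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part 1 follows from Corollary~\ref{cor:prune} and Theorems~\ref{th:ur} and~\ref{th:fast}. Part 2 is proved in the Appendix.

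For part 3, a q-Horn template gives tameness with the empty autarky. Conversely, let $\Gamma$ be hereditary, let $\rho$ be an autarky, and let $w$ be valid for $B(\Gamma)_\rho$. Each sign forms a unit pattern, so $\rho$ sets no sign to $0$. Hence $\rho$ satisfies no conflict clause, and so touches none. Give weight $0$ to the signs assigned by $\rho$. The unassigned part of a pattern is empty or is itself an untouched pattern. So the resulting weighting is valid for $B(\Gamma)$. For $\varphi\in\NC(\Gamma)$, giving each literal the weight of its sign yields (Q1) and (Q2).
\end{proof}

To connect arbitrary tame languages with $\Q$, we remove the part of a formula that the autarky satisfies.

\begin{definition}
A \emph{pruning} of $\varphi$ is obtained by deleting zero or more arcs that leave $\wedge$-nodes, so that each such node keeps a child, and then discarding the unreachable nodes.
\end{definition}

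A pruning $\psi$ satisfies $cl(\psi)\subseteq cl(\varphi)$ and $L(\psi)\subseteq L(\varphi)$. Hence $E(\psi)\subseteq E(\varphi)$.

\begin{lemma}\label{lem:prune}
Let $\rho$ be an autarky of $B(\Gamma)$ and let $\varphi\in\NC(\Gamma)$. Let $L_1$ be the set of literals of $\varphi$ whose sign $\rho$ sets to $1$. If $\varphi[L_1]=1$, then $\varphi$ is satisfiable. Otherwise one can compute from $\varphi$ and $L_1$, in polynomial time, a pruning $\psi$ such that
\begin{enumerate}
\item[(a)] replacing literals by their signs maps every clause of $E(\psi)$ to a clause of $B(\Gamma)_\rho$;
\item[(b)] $\psi$ is satisfiable iff $\varphi$ is.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $L_*$ be the set of literals of $\varphi$ whose sign is unassigned. We claim:
\begin{equation}\label{eq:add}
\text{if }M\subseteq L_*\text{ is consistent, then so is }M\cup L_1.
\end{equation}
Indeed, a conflict $K\subseteq M\cup L_1$ must meet $L_1$. Its conflict clause in the template is then touched, and hence satisfied. So $K$ has a literal whose sign is set to $0$, which is impossible. Taking $M=\emptyset$ shows that $L_1$ is a witness whenever $\varphi[L_1]=1$.

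Now suppose $\varphi[L_1]=0$. Call a node $g$ \emph{settled} if $g[L_1]=1$. An unsettled $\vee$-node has no settled child, and an unsettled $\wedge$-node has an unsettled child. Delete all arcs from unsettled $\wedge$-nodes to settled nodes, and let $\psi$ be the resulting pruning. By \eqref{eq:hit}, all clauses of a settled node meet $L_1$. Induction over the unsettled nodes therefore gives
\[
cl(\psi)=\{C\in cl(\varphi): C\text{ does not meet }L_1\}.
\]
The patterns of these clauses are not satisfied by $\rho$, so they are untouched. Thus $L(\psi)\subseteq L_*$, and the conflicts inside $L(\psi)$ also map to untouched clauses. This proves (a).

If $M$ is a witness of $\psi$, then $M\cup L_1$ is a witness of $\varphi$, by \eqref{eq:hit} and \eqref{eq:add}. The other direction of (b) follows from $E(\psi)\subseteq E(\varphi)$.
\end{proof}

\begin{corollary}\label{cor:prune}
If $\Gamma$ is tame, every unsatisfiable $\varphi\in\NC(\Gamma)$ has an unsatisfiable pruning in $\Q$.
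\end{corollary}

\begin{proof}
Choose $\rho$ so that $B(\Gamma)_\rho$ has a valid weighting. Take $\psi$ from Lemma~\ref{lem:prune}, and give each literal the weight of its sign.
\end{proof}

For hereditary regular languages, tameness has a concrete form.

\begin{corollary}\label{cor:zones}
A hereditary regular language is tame iff the sign order can be cut into three consecutive, possibly empty, zones so that every pattern has weight at most $1$ under the following table.
\[
\begin{array}{l|ccc}
&\text{low}&\text{middle}&\text{high}\\\hline
\text{positive sign}&0&1/2&1\\
\text{negative sign}&1&1/2&0
\end{array}
\]
\end{corollary}

\begin{proof}
We use part 3 of Theorem~\ref{th:main}. By Example~\ref{ex:conflicts}, the weights in the table are valid for all conflict clauses, which gives one direction.

Conversely, let $w$ be valid for the template. For a regular sign $S$, let $g(S)$ be the maximum of $1-w(S')$ over the negative signs $S'\in\Sigma$ that do not come after $S$, or $0$ if there is none. The map $g$ is nondecreasing, so its values $0,\half,1$ define three zones. For negative $S\in\Sigma$ we have $1-g(S)\le w(S)$ by definition. For positive $S\in\Sigma$, the conflict clauses give $g(S)\le w(S)$. So the weights in the table are at most those of $w$.
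\end{proof}

The class $\RH$ is the case in which every sign lies in the high zone.

\section{Non-Clausal Unit-Resolution and the Tractability of Tame Classes}\label{sec:ur}

We begin with a Boolean lemma. It restates the usual algorithm for q-Horn formulas \cite{BCH} in a form that tolerates extra clauses and unknown weights.

A partial assignment $\sigma$ is \emph{stable} for a CNF $F$ if every clause not satisfied by $\sigma$ has at least two unassigned positions. Let $\bin(F,\sigma)$ consist of the clauses that $\sigma$ does not satisfy and that have exactly two unassigned positions, each restricted to those two positions.

\begin{lemma}\label{lem:bin}
Let the finite CNF $F$ have an unsatisfiable q-Horn subset $F'$, and let $\sigma$ be stable for $F$. Then $\bin(F,\sigma)$ is unsatisfiable.
\end{lemma}

\begin{proof}
Let $w$ be valid for $F'$, and suppose that a total assignment $\tau$ satisfies $\bin(F,\sigma)$. Extend $\sigma$ as follows: make the unassigned literals of weight $0$ true, and follow $\tau$ on those of weight $\half$.

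Take a clause of $F'$ that $\sigma$ does not satisfy. If one of its unassigned positions has weight $0$, the extension satisfies it. Otherwise it has at least two unassigned positions, each of weight at least $\half$. By validity there are exactly two, both of weight $\half$, and $\tau$ makes one of them true. So $F'$ is satisfiable, a contradiction.
\end{proof}

\subsection{Arbitrary Signs}

Fix $\varphi$ and put $L=L(\varphi)$. A \emph{state} is a pair $(A,R)$ of disjoint subsets of $L$, the \emph{asserted} and the \emph{rejected} literals. The remaining literals are \emph{open}. A state is \emph{dead} if $A$ is inconsistent or $\varphi[L\setminus R]=0$. In a state that is not dead, two rules apply to an open literal $\ell$:
\[
\frac{(A,R)\qquad\varphi[L\setminus(R\cup\{\ell\})]=0}{(A\cup\{\ell\},\,R)}\ \text{Assert}
\qquad\quad
\frac{(A,R)\qquad A\cup\{\ell\}\text{ inconsistent}}{(A,\,R\cup\{\ell\})}\ \text{Reject}
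\]
To \emph{propagate} is to apply these rules, in any order, until the state is dead or no rule applies. This performs unit resolution on $E(\varphi)$ without building $E(\varphi)$.

\begin{definition}
The calculus $\UR$ propagates from $(\emptyset,\emptyset)$ to a state $(A,R)$. It \emph{refutes} $\varphi$ if that state is dead, or if for some open $\ell$ the propagations from $(A\cup\{\ell\},R)$ and from $(A,R\cup\{\ell\})$ both end in dead states.
\end{definition}

\begin{example}
On $\varphi^*$, propagation asserts $U^{\ge.9}$ and $V_{\le.1}$, rejects $U_{\le.8}$ and $V^{\ge.2}$, and stops. Split on $X^{\ge.6}$. If it is asserted, then $X_{\le.4}$ is rejected, and the two disjunctions force $Y^{\ge.6}$ and $Y_{\le.4}$, respectively. If it is rejected, they force $Y_{\le.4}$ and $Y^{\ge.6}$, respectively. Both branches end in dead states.
\end{example}

\begin{theorem}\label{th:ur}
$\UR$ refutes only unsatisfiable formulas, and it refutes every formula that has an unsatisfiable pruning in $\Q$. It can be run with $O(n^3)$ consistency tests and $O(n^4)$ additional time. In particular, it decides satisfiability for $\Q$.
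\end{theorem}

\begin{proof}
\emph{Soundness.} Say that a witness $M$ \emph{respects} $(A,R)$ if $A\subseteq M\subseteq L\setminus R$. Both rules preserve this property: Assert by monotonicity, and Reject because $M$ is consistent. In a split, $M$ respects one of the two branches. No witness respects a dead state. So a refuted formula has no witness.

\emph{Completeness.} View a state as the partial assignment that sets $A$ to $1$ and $R$ to $0$. If propagation ends in a state that is not dead, this assignment is stable for $E(\varphi)$, for the following reasons.
\begin{itemize}
\item Take a clause of $cl(\varphi)$ that does not meet $A$. If it has no open literal, the state is dead by \eqref{eq:hit}. If it has just one, Assert applies.
\item Take a conflict that does not meet $R$. If it has no open literal, the state is dead. If it has just one, Reject applies.
\end{itemize}

Let $\psi\in\Q$ be an unsatisfiable pruning of $\varphi$. Then $E(\psi)$ is an unsatisfiable q-Horn subset of $E(\varphi)$. Suppose that the first propagation ends in a state $\sigma$ that is not dead. By Lemma~\ref{lem:bin}, $\bin(E(\varphi),\sigma)$ is unsatisfiable. So for some open $\ell$, the Boolean literals $\ell$ and $\bar\ell$ reach each other in its graph.

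Let $\bar u\to v$ be an arc of that graph. A stable extension of $\sigma$ that makes $\bar u$ true also makes $v$ true. Otherwise the clause behind the arc would be unsatisfied, with at most one unassigned position. Following the two paths, we see that no stable extension of $\sigma$ assigns $\ell$. Hence both branches of the split on $\ell$ end in dead states.

\emph{Cost.} There are at most $2n+1$ propagations, each with at most $n$ steps. A step needs $O(n)$ consistency tests and $O(n)$ evaluations of $\varphi$.
\end{proof}

\subsection{Finite-Valued and Regular Signs}

For these signs, the expansion can be replaced by a CNF of linear size. We combine the definitional translation of \cite{PG} with an order encoding as in \cite{BHM}. What has to be checked is that both preserve valid weightings.

\begin{lemma}\label{lem:enc}
In time $O(n)$ in setting \textup{(Fin)}, and $O(n\log n)$ in setting \textup{(Reg)}, one can build a CNF $\Enc(\varphi)$ of size $O(n)$, in which no clause repeats a variable, with the following property. For each pruning $\psi$ of $\varphi$, some subset of $\Enc(\varphi)$ is satisfiable iff $\psi$ is, and is q-Horn iff $\psi\in\Q$. For $\psi=\varphi$, this subset is $\Enc(\varphi)$ itself.
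\end{lemma}

\begin{proof}
\emph{The formula.} Insert a one-child $\wedge$-node on each arc that leaves a $\vee$-node. This preserves clausal forms, and it will prevent repeated variables. Take a new variable $y_g$ for each internal node $g$. For a leaf $g$, let $y_g$ be its literal. The CNF $D(\varphi)$ consists of $[y_{\mathrm{root}}]$ and the clauses
\[
\begin{array}{ll}
{}[\bar y_g,y_h]&\text{for each $\wedge$-node $g$ and each child $h$ of $g$},\\[2pt]
{}[\bar y_g,y_{h_1},\dots,y_{h_k}]&\text{for each $\vee$-node $g$ with children }h_1,\dots,h_k.
\end{array}
\]
We identify a set of literals with the assignment that makes exactly its members true.

(a) A set $M\subseteq L(\varphi)$ extends to a model of $D(\varphi)$ iff $\varphi[M]=1$. Indeed, every such model has $y_g\le g[M]$, by induction. Conversely, one can put $y_g=g[M]$.

(b) A weighting $w$ of $L(\varphi)$ extends to a valid weighting of $D(\varphi)$ iff (Q1) holds. Validity means $w(y_g)\ge w(y_h)$ at $\wedge$-nodes and $w(y_g)\ge\sum_iw(y_{h_i})$ at $\vee$-nodes. It therefore implies $W(g)\le w(y_g)\le1$. Conversely, if $W(\varphi)\le1$, then every $W(g)$ lies in $\{0,\half,1\}$, and $w(y_g)=W(g)$ is valid. Now apply Lemma~\ref{lem:W}.

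\emph{The conflicts.} We build a second CNF $N$. For $L'\subseteq L(\varphi)$, let $N[L']$ consist of its clauses that mention no literal of $L(\varphi)\setminus L'$. We need two properties.

(c) A set $M\subseteq L'$ extends to a model of $N[L']$ iff $M$ is consistent.

(d) A weighting of $L'$ extends to a valid weighting of $N[L']$ iff (Q2) holds for all conflicts inside $L'$.

In (Fin), let $N$ consist of all conflict clauses of $E(\varphi)$. There are $O(1)$ of them per proposition, and (c) and (d) are immediate.

In (Reg), sort the distinct literals $\ell_1,\dots,\ell_s$ on each proposition in the sign order. Take new variables $z_1,\dots,z_s$ and the clauses
\[
[\bar\ell_i,z_i]\ \ (\ell_i\text{ positive}),\qquad
[\bar z_{i+1},z_i]\ \ (i<s),\qquad
[\bar z_i,\bar\ell_i]\ \ (\ell_i\text{ negative}).
\]
A conflict consists of a negative $\ell_i$ and a positive $\ell_j$ with $i<j$. For such a pair, the clauses give the implications $\ell_j\to z_j\to\dots\to z_i\to\bar\ell_i$, and validity gives
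\[
1-w(\ell_i)\le w(z_i)\le\dots\le w(z_j)\le w(\ell_j).
\]
This proves the ``only if'' parts. For the converse of (c), make $z_i$ true iff $M$ contains a positive $\ell_j$ with $j\ge i$. For the converse of (d), let $w(z_i)$ be the least weight of a positive $\ell_j\in L'$ with $j\ge i$, or $1$ if there is none.

\emph{The encoding.} Put $\Enc(\varphi)=D(\varphi)\cup N$. For a pruning $\psi$, take the subset $D(\psi)\cup N[L(\psi)]$. Its two parts share only variables in $L(\psi)$, so (a)--(d) give the claim. Apart from sorting, the construction takes linear time.
\end{proof}

\begin{theorem}\label{th:fast}
There is an algorithm that refutes only unsatisfiable formulas, and refutes every formula with an unsatisfiable pruning in $\Q$. It runs in time $O(n)$ in setting \textup{(Fin)}, and $O(n\log n)$ in setting \textup{(Reg)}.
\end{theorem}

\begin{proof}
Run unit propagation on $\Enc(\varphi)$, and refute $\varphi$ if it yields a contradiction. Otherwise it returns a stable assignment $\sigma$ that every model of $\Enc(\varphi)$ extends. Refute $\varphi$ iff $\bin(\Enc(\varphi),\sigma)$ is unsatisfiable. Both steps take linear time. Soundness follows from Lemma~\ref{lem:enc}, and completeness from Lemmas~\ref{lem:enc} and~\ref{lem:bin}.
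\end{proof}

\begin{remark}
Neither algorithm computes the autarky or the weights. This is why Theorem~\ref{th:main} needs no effective description of $\Gamma$.
\end{remark}

\subsection{Recognition and Optimality}

\begin{theorem}\label{th:recognition}
Membership in $\Q$ is decidable in time $O(n)$ in setting \textup{(Fin)}, in time $O(n\log n)$ in setting \textup{(Reg)}, and in polynomial time in setting \textup{(Exp)}.
\end{theorem}

\begin{proof}
In the first two settings, apply the algorithm of \cite{BHS} to $\Enc(\varphi)$.

In (Exp) there may be exponentially many conflicts. However, with weights in $\{0,\half,1\}$, a clause has weight at most $1$ iff all its sub-clauses with at most three positions do. By (b) above, it suffices to test whether $D(\varphi)$, together with these short sub-clauses of the conflict clauses, is q-Horn.

We list them by the criterion of \cite{BGH}. Distinct literals $\ell_1,\dots,\ell_k\in L(\varphi)$ on $X$ lie in a common conflict inside $L(\varphi)$ iff there are $a_1,\dots,a_k\in\T$ such that
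\begin{itemize}
\item $a_i$ satisfies $\ell_j$ whenever $j\ne i$; and
\item $\ell_1,\dots,\ell_k$, together with the literals of $\varphi$ on $X$ that all the $a_i$ satisfy, form an inconsistent set.
\end{itemize}
Given a conflict $K$, choose $a_i$ satisfying $K\setminus\{\ell_i\}$. Conversely, any conflict inside that inconsistent set contains each $\ell_i$, because $a_i$ satisfies all the other members of the set. For $k\le3$, all choices can be tried in polynomial time.
\end{proof}

The next bound is an interval-covering argument of the kind used in \cite{FW}.

\begin{proposition}\label{prop:lower}
Let $\T$ be an infinite chain. A deterministic satisfiability algorithm that accesses the thresholds only by comparing them with each other needs $\Omega(n\log n)$ comparisons in the worst case, even on regular Horn clausal formulas with one proposition.
\end{proposition}

\begin{proof}
Identify $1,\dots,2m+3$ with an increasing sequence in $\T$. Let $p$ be a permutation of $\{0,\dots,m+1\}$ that fixes $0$ and $m+1$. Put $a_i=2p(i)$ for $i\ge1$ and $b_i=2p(i)+3$ for $i\le m$, and let
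\[
H_p=X^{\ge b_0}\ \wedge\ \bigwedge_{i=1}^m\bigl(X_{\le a_i}\vee X^{\ge b_i}\bigr)\ \wedge\ X_{\le a_{m+1}}.
\]
All thresholds are distinct. The clauses force successively $X\ge3,5,\dots,2m+3$, so $H_p$ is unsatisfiable.

Suppose $p(i)=j$ and $p(i')=j+1$. Exchange the adjacent values $a_{i'}=2j+2$ and $b_i=2j+3$. Then $X=2j+2$ becomes a model, and no other comparison changes its outcome. So the run on $H_p$ must compare $a_{i'}$ with $b_i$.

If $H_{p'}$ produces the same run, then $p'(i')\le p'(i)+1$ for all these $m+1$ pairs. Along them $p'$ rises from $0$ to $m+1$, so equality holds throughout and $p'=p$. Thus there are $m!$ different runs, and one of them makes at least $\log_2m!$ comparisons.
\end{proof}

\section{Non-Clausal Disjunctive Constraints}\label{sec:disj}

With signs of higher arity, $\SAT(\Gamma)$ is a problem about disjunctive constraints in the sense of \cite{CJJK}. Examples are disjunctions of temporal or arithmetic atoms. Testing consistency may then be hard. For finitely many signs, however, the dichotomy gives a transfer principle that needs no assumption on that test.

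\begin{theorem}\label{th:transfer}
Let $\Gamma$ use finitely many signs, of any arities, over any nonempty $\T$. Then $\NCSAT(\Gamma)$ is solvable in polynomial time iff $\SAT(\Gamma)$ is.
\end{theorem}

\begin{proof}
See Appendix.
\end{proof}

The language may be infinite here, so clauses may have unbounded length. Thus, over finitely many signs, \emph{every} polynomial clausal class defined by patterns stays polynomial when it is lifted to NC form in the manner of \cite{Imaz}.

\section{Related Work}\label{sec:related}

\subsection{Non-Clausal Classes}

The closest work is that of Imaz on Horn NC formulas, in propositional logic \cite{ImazProp} and in regular logic \cite{Imaz}. We take from it the characterization of an NC class through its clausal form. The first paper also suggests lifting other clausal classes, such as renamable Horn. Theorems~\ref{th:main} and~\ref{th:fast} contain the tractability of $\RH$ as a special case. They give $\RH$ the $O(n\log n)$ bound known for regular Horn clauses \cite{Hahnle}.

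\subsection{Clausal Classifications}

Creignou, Hermann, Krokhin and Salzer \cite{CHKS} proved a P/NP-complete dichotomy for finite sets of regular patterns over finite chains. They also gave a polynomial test for the tractable cases. Our notion of pattern extends theirs. For clausal formulas over finite chains, Corollary~\ref{cor:zones} describes cases that they already classified.

Chepoi, Creignou, Hermann and Salzer \cite{CCHS} classified signed $k$-SAT over a finite family of nonempty signs. It is polynomial for $k=2$ if the family has the Helly property, and for $k\ge3$ if the signs have a common point. Otherwise it is NP-complete. Both criteria can be read off the template. The patterns $[S,S]$ force weights at most $\half$, so conflicts must have at most two members. The patterns $[S,S,S]$ force weight $0$, so there must be no conflict.

For disjunctive constraints over arbitrary domains, three sufficient conditions for tractability are known: guaranteed satisfaction, 1-independence and 2-independence (see \cite{CJJK,BJR}). Broxvall, Jonsson and Renz \cite{BJR} showed that each is also necessary for one particular shape of language. They correspond to the three ingredients of tameness: the autarky, the weights $0$ and $1$, and the weight $\half$. Theorem~\ref{th:main} says how these ingredients may be combined in an arbitrary language, and that every other language is NP-hard.

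For finite $\T$ and finite $\Gamma$, the theorem of Bulatov \cite{Bulatov} and Zhuk \cite{Zhuk} implies that $\SAT(\Gamma)$ is polynomial or NP-complete. It does not address NC inputs, infinite $\T$ or linear running time, and we do not use it. Jonsson, Lagerkvist, de Vlas and Wahlstr\"om \cite{JLVW} proved a dichotomy over unbounded ordered domains, in a setting where all monotone maps, and hence all thresholds, are available.

\subsection{Origins of the Techniques}

The Boolean theory of q-Horn formulas, including the substance of Lemmas~\ref{lem:bin} and~\ref{lem:critical}, is due to \cite{BCH,BHS}. Boros, Crama, Hammer and Saks \cite{BCHS} showed that satisfiability is NP-hard when real weights are allowed and the bound $1$ is slightly relaxed. That result concerns all formulas obeying a bound, whereas we need hardness for each individual template.

Unit resolution with one level of look-ahead is a standard method for q-Horn formulas; see \cite{GK}. The rule Reject is theory propagation \cite{NOT}. For maximal autarkies and the clause sets that they leave, see \cite{Kullmann}. Lemma~\ref{lem:constants} adapts the usual argument for adding constants to a core \cite{BJK}. The use of three weights was suggested to us by the 2- and 3-absorbing subuniverses studied in \cite{BBBKZ}, although our proofs use no universal algebra.

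\section{Future Work}

\noindent{\bf (1) Deciding tameness.} We recognize the formulas of $\Q$ efficiently, but we have not determined the complexity of deciding tameness for a finite, non-hereditary language in setting (Exp).

\smallskip
\noindent{\bf (2) Many-valued connectives.} Our literals are combined by classical $\wedge$ and $\vee$. Formulas that nest \L ukasiewicz connectives above their literals need a different analysis.

\smallskip
\noindent{\bf (3) Classes beyond patterns.} Patterns say nothing about how propositions are shared between clauses. Restrictions on that sharing, such as bounded treewidth, fall outside the dichotomy and might be combined with $\Q$.

\section{Conclusion}\label{sec:concl}

The tractability of $\RH$ is one case of a dichotomy for all pattern classes. A language that is not tame is NP-hard already in clausal form. A tame language is decided in NC form by unit resolution with one case split, using polynomially many consistency tests. All hereditary tame languages define subclasses of the single class $\Q$. In a fixed finite-valued signed logic, $\Q$ and the tame classes are solved in linear time. In regular logic they are solved in time $O(n\log n)$ with unit-cost comparisons, and over an infinite chain no comparison algorithm does asymptotically better on $\RH$.

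\appendix
\section{Proofs}

We prove three preliminary lemmas, then part 2 of Theorem~\ref{th:main}, and finally Theorem~\ref{th:transfer}.

\subsection*{Preliminary Lemmas}

For a CNF $F$, let $G(F)$ be the graph on Boolean literals that has an arc $\bar u\to v$ whenever $u$ and $v$ occupy two different positions of a clause. Call $u$ \emph{critical} if $u$ and $\bar u$ reach each other in $G(F)$. The first lemma is the criterion of \cite{BHS}. We include a proof because our CNFs may be infinite and may repeat literals.

\begin{lemma}\label{lem:critical}
If $F$ is not q-Horn, then some clause of $F$ has three positions occupied by critical literals.
\end{lemma}

\begin{proof}
Weights range over a finite set, and each clause constrains finitely many of them. By compactness, some finite subset of $F$ is not q-Horn. Literals critical for a subset are critical for $F$, so we may assume that $F$ is finite.

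Give the strong components of $G(F)$ distinct numbers, so that $c(u)\le c(v)$ for each arc $u\to v$, where $c(u)$ is the number of the component of $u$. Put $w(u)=1$, $\half$ or $0$ according as $c(u)$ is less than, equal to or greater than $c(\bar u)$. This is a weighting, and the literals of weight $\half$ are the critical ones.

If $u$ and $v$ occupy different positions of a clause and $w(u)=1$, then
\[
c(\bar v)\le c(u)<c(\bar u)\le c(v),
\]
so $w(v)=0$. Hence a clause containing a literal of weight $1$ has total weight $1$. As $w$ is not valid, some clause has three positions of weight $\half$.
\end{proof}

Now fix a language $\Gamma$. The union of a chain of autarkies is an autarky. So, by Zorn's lemma, $B(\Gamma)$ has a maximal autarky $\rho$. Put $B^*=B(\Gamma)_\rho$, and let $\Sigma^*$ be the set of variables occurring in $B^*$. Then
\begin{equation}\label{eq:lean}
B^*\text{ has no nonempty autarky with domain contained in }\Sigma^*,
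\end{equation}
because its union with $\rho$ would be a larger autarky of $B(\Gamma)$.

We work with Boolean variables that carry a \emph{sort} in $\Sigma^*$. If $x$ has sort $S$, then $\bar x$ has sort $\bar S$. For $B_0\subseteq B^*$, a \emph{$B_0$-formula} is a finite CNF on sorted variables in which each clause becomes a clause of $B_0$ when its literals are replaced by their sorts.

\begin{lemma}\label{lem:constants}
For all $S\in\Sigma^*$ and $b\in\{0,1\}$, there is a satisfiable $B^*$-formula with a variable of sort $S$ that has value $b$ in all its models.
\end{lemma}

\begin{proof}
For each $S\in\Sigma^*$ take two variables $S^0,S^1$ of sort $S$, and let $\iota$ be the assignment $\iota(S^b)=b$. For each Boolean literal $u$ over $\Sigma^*$, exactly two literals on these variables have sort $u$. One of them, $u^+$, is true under $\iota$. The other, $u^-$, is false under $\iota$.

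Let $J$ consist of all clauses $[v_1,\dots,v_k]$ such that $[u_1,\dots,u_k]\in B^*$, each $v_i$ is $u_i^+$ or $u_i^-$, and at least one $v_i$ is $u_i^+$. Clearly $\iota$ satisfies $J$. We show that it is the only model.

Let $h$ be a model of $J$. Put $\rho'(S)=h(S^0)$ if $h(S^0)=h(S^1)$, and leave $\rho'(S)$ undefined otherwise. Consider a clause $C=[u_1,\dots,u_k]\in B^*$ that $\rho'$ does not satisfy. For each $j$, some $v_j\in\{u_j^+,u_j^-\}$ is false under $h$. For any $i$, the clause
\[
[v_1,\dots,v_{i-1},u_i^+,v_{i+1},\dots,v_k]
\]
belongs to $J$. So $h$ makes $u_i^+$ true, and the false literal $v_i$ must be $u_i^-$. Hence $h$ agrees with $\iota$ on both copies of every variable of $C$. In particular, $\rho'$ does not touch $C$.

Thus $\rho'$ is an autarky of $B^*$, and it is empty by \eqref{eq:lean}. The preceding paragraph then applies to every clause of $B^*$, and gives $h=\iota$. By compactness, a finite subset of $J$ already forces $S^b=b$. That subset is satisfied by $\iota$.
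\end{proof}

The next lemma returns from sorted Boolean formulas to many-valued ones.

\begin{lemma}\label{lem:realize}
Fix a finite $B_0\subseteq B^*$, and let $\Gamma_0\subseteq\Gamma$ be its set of pattern clauses. Suppose we are given a $B_0$-formula $F$ and, for each of its variables $x$, a finite set $\Lambda_0(x)$ of literals whose sign is the sort of $x$. In polynomial time one can build an instance $\Phi$ of $\SAT(\Gamma_0)$ that is satisfiable iff $F$ has a model $h$ for which $\bigcup_{h(x)=1}\Lambda_0(x)$ is consistent.
\end{lemma}

\begin{proof}
Fix one conflict for each conflict clause of $B_0$. Each clause of $F$ has the form $[x_1,\dots,x_k]$ or $[\bar x_1,\dots,\bar x_k]$, where the $x_i$ are variables.

For each clause $C=[\bar x_1,\dots,\bar x_k]$ of $F$, take a copy $K_C=\{\ell_{C,1},\dots,\ell_{C,k}\}$ of the corresponding conflict on new propositions. Number it so that the sign of $\ell_{C,i}$ is the sort of $x_i$. Let $\Lambda(x)$ consist of $\Lambda_0(x)$ and of all $\ell_{C,i}$ such that position $i$ of $C$ holds $\bar x$. Define
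\[
\Phi=\bigl\{[\ell_1,\dots,\ell_k]\ :\ [x_1,\dots,x_k]\in F\text{ and }\ell_i\in\Lambda(x_i)\text{ for all }i\bigr\}.
\]
All its patterns lie in $\Gamma_0$. Since $B_0$ is fixed, $k$ is bounded and the construction is polynomial.

Let $\I$ satisfy $\Phi$. Put $h(x)=1$ iff $\I$ satisfies every literal in $\Lambda(x)$. Then $\bigcup_{h(x)=1}\Lambda_0(x)$ is consistent. If $h$ falsified a clause $[x_1,\dots,x_k]$ of $F$, choosing a false literal from each $\Lambda(x_i)$ would give a false clause of $\Phi$. For a clause $C=[\bar x_1,\dots,\bar x_k]$ of $F$, some $\ell_{C,i}$ is false under $\I$, so $h(x_i)=0$. Hence $h$ satisfies $F$.

Conversely, let $h$ be as in the statement. Interpret the old propositions so that $\bigcup_{h(x)=1}\Lambda_0(x)$ holds. For each $C=[\bar x_1,\dots,\bar x_k]$, choose $i$ with $h(x_i)=0$. Since $K_C$ is a conflict, its propositions can be interpreted so that $K_C\setminus\{\ell_{C,i}\}$ holds. These choices concern disjoint sets of propositions. Now all of $\Lambda(x)$ holds whenever $h(x)=1$. Every clause $[x_1,\dots,x_k]$ of $F$ contains such a variable, so $\Phi$ is satisfied.
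\end{proof}

\subsection*{Proof of Theorem~\ref{th:main}, Part 2}

If $\Gamma$ is not tame, then $B^*$ is not q-Horn. So the hardness claim follows from the proposition below. For finitely many unary signs, membership in NP follows by guessing a witness.

\begin{proposition}\label{prop:hard}
If $B^*$ is not q-Horn, then $\SAT(\Gamma_0)$ is NP-hard for some finite $\Gamma_0\subseteq\Gamma$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:critical}, some clause of $B^*$ has three positions with critical literals $u_1,u_2,u_3$. The graph $G(B^*)$ has the arcs $\bar u_i\to u_j$ for $i\ne j$. So all the $u_i$ and $\bar u_i$ lie in one strong component, which has at least two vertices. For each $i$, fix a walk of positive length from $u_i$ to $u_1$, and another from $u_i$ to $\bar u_1$.

\emph{Step 1: encoding 3-SAT.} Let $\theta$ be a 3-CNF. Give each of its variables the variable of $u_1$ as its sort. Every literal of $\theta$ then has sort $u_1$ or $\bar u_1$. Replace each clause $[q_1,q_2,q_3]$ of $\theta$ as follows. Take literals $p_1,p_2,p_3$ on new variables, of sorts $u_1,u_2,u_3$, and write the clause $[p_1,p_2,p_3]$. For each $i$, let $s_0\to\dots\to s_t$ be the fixed walk from $u_i$ to the sort of $q_i$, and write the clauses
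\[
[\bar r_0,r_1],\ [\bar r_1,r_2],\ \dots,\ [\bar r_{t-1},r_t].
\]
Here $r_0=p_i$, $r_t=q_i$, and each other $r_j$ is a literal of sort $s_j$ on a new variable.

Call the result $F_1$. Its clauses imply $p_i\to q_i$, so every model of $F_1$ satisfies $\theta$. Conversely, a model of $\theta$ extends to $F_1$ by giving every literal of the $i$th chain the value of $q_i$. By the definition of the arcs, the sorts of each clause of $F_1$ form a sub-multiset of a clause of $B^*$.

\emph{Step 2: completing the clauses.} Pad each clause of $F_1$ with literals on new variables, so that its sorts form a whole clause of $B^*$. Force each padding literal to be false by attaching a separate copy of a formula from Lemma~\ref{lem:constants}. The result $F$ is satisfiable iff $F_1$ is.

Only finitely many multisets of sorts occur in Step 1, and they do not depend on $\theta$. Fix one padding and one choice of attached formulas for each of them. Then $F$ is built in polynomial time, and it is a $B_0$-formula for a finite $B_0\subseteq B^*$ that does not depend on $\theta$.

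\emph{Step 3: returning to $\Gamma$.} Apply Lemma~\ref{lem:realize} to $F$, with all sets $\Lambda_0(x)$ empty. The resulting instance of $\SAT(\Gamma_0)$ is satisfiable iff $\theta$ is.
\end{proof}

\subsection*{Proof of Theorem~\ref{th:transfer}}

Clausal formulas are NC formulas, which gives one direction. For the other, assume that $\SAT(\Gamma)$ is solvable in polynomial time.

We first show that the consistency of a set $M$ of literals with signs in $\Sigma^*$ can be tested in polynomial time. The set $\Sigma^*$ is finite. So Lemma~\ref{lem:constants} and a disjoint union give a fixed satisfiable $B^*$-formula $F$ that, for each $S\in\Sigma^*$, forces a variable $x_S$ of sort $S$ to be $1$. Let $\Lambda_0(x_S)$ consist of the literals of $M$ with sign $S$, and let all other sets $\Lambda_0(x)$ be empty. Lemma~\ref{lem:realize} produces an instance of $\SAT(\Gamma)$ that is satisfiable iff $M$ is consistent.

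Now let $\varphi\in\NC(\Gamma)$. The maximal autarky $\rho$ is a fixed finite table, so Lemma~\ref{lem:prune} can be applied in polynomial time. Either it shows that $\varphi$ is satisfiable, or it returns an equisatisfiable $\psi$ with all signs in $\Sigma^*$.

If $B^*$ is q-Horn, then $\psi\in\Q$, and Theorem~\ref{th:ur} decides $\psi$ in polynomial time. If $B^*$ is not q-Horn, then Proposition~\ref{prop:hard} and our assumption give $\mathrm P=\mathrm{NP}$. A witness of $\psi$ can be checked in polynomial time, so satisfiability is again decidable in polynomial time. \qed

\end{document}
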